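# Learning Where It Counts: The End-to-End Budget of Multi-Turn LLM Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Stopping conversations early can make multi-turn evaluation of large language models (LLMs) much cheaper, but current allocation methods rely on a risk model whose training is paid for separately. We study the cost when every turn is charged. The evaluator extends i.i.d. conversations of at most $M$ turns, without branching. Under every distribution, it must estimate an event rate to within $\varepsilon$ with probability $1-\delta$.

For event rates at most $0.9$, the smallest expected budget of such an evaluator, even one tailored to the true distribution, is $\Theta\big((J^2/\varepsilon^2+M/\varepsilon)\log(1/\delta)\big)$. Here $J$ is a chaining integral of the number of turns needed to predict the outcome. Our main result is that this budget can be matched with no training data, up to a universal constant and an additive $O(M\sqrt{d\log(1/\delta)}/\varepsilon)$. It requires that the superlevel sets of the true risk at each turn lie in a known class of VC dimension $d$. For $d\le\log(1/\delta)/\varepsilon^2$, the additive term is optimal in the worst case over classes. In particular, a score that only ranks conversations correctly is as useful, up to a constant, as full knowledge of the distribution. We also extend the method to lower predictive bounds on the time-to-event. Our bounds count turns and do not limit computation.

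## 1 Introduction

A jailbreak, or the completion of an agentic task, may occur only after hundreds of turns. Estimating its probability to accuracy $\varepsilon$ by running every conversation to a horizon $M$ can cost order $M/\varepsilon^2$ turns. Davidov et al. [1] reduce this cost by choosing censoring times from the prompts. Feldman and Romano [2] introduce DAPRO, which watches each conversation and decides at every turn whether to continue. They prove coverage and expected-budget guarantees for it.

DAPRO's budget does not include its predictive model. In the main experiments of [2], that model is fitted on 4,000 fully observed conversations of up to 200 turns. Calibration then receives an average of 10 or 20 turns for each of 3,000 prompts. An ablation there suggests that much less training is enough, and leaves its acquisition open. The allocation policy must also be learned. For the variant without risk control, the worst-case analysis in [2] calls for a first phase that grows like $M^4$.

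This leaves a basic question. *If learning is charged to the same budget, how close can an evaluator come to one that already knows where to spend?*

One might expect the price to be high. The risk is a different function at each of the $M$ turns, and each training label can cost a complete conversation. Moreover, the best stopping decision depends on how information will arrive later, which need not follow any Markov model. We show that, when the level sets of the risk are simple, the number of conversations needed for learning does not depend on the horizon.

### 1.1 Our contribution

We introduce *Chained Early Predictors* (CEP). Write $\ell=\log(1/\delta)$. In the model of Section 1.2, we prove the following.

- **The oracle budget.** For every distribution with event rate at most $0.9$, the optimal budget is of order $\ell(J^2/\varepsilon^2+M/\varepsilon)$. The lower bound covers all valid evaluators, including biased ones and those that pause, resume and coordinate conversations (Theorem 1).
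- **Learning at a horizon-free number of conversations.** CEP is valid and unbiased for every distribution. If the risk's superlevel sets at each turn lie in a known class of VC dimension $d$, it attains the order above at an extra cost of $O(\sqrt{d\ell}/\varepsilon)$ complete conversations. There are no hidden logarithms (Theorem 2).
- **A matching lower bound.** For $d\le\ell/\varepsilon^2$, there are classes on which every valid evaluator pays this extra cost (Theorem 3).
- **Predictive bounds without a training set.** The method also learns lower predictive bounds (LPBs) with distribution-free coverage. If the class of bounds contains a calibrated member whose miscoverage risk has simple level sets, the leading cost is again governed by $J$ (Theorem 4).

### 1.2 Problem setup

A conversation is a sequence $Z=(Z_1,\dots,Z_M)$ over a countable alphabet. Each turn contains text and a binary audit verdict, and $Z_1$ contains the prompt $X$. The history is $H_t=(Z_1,\dots,Z_t)$, with $H_0$ empty. The time-to-event $T$ is the first turn with verdict $1$, or $\infty$ if there is none. Turns after $T$ are blank. The law $P$ of $Z$ is otherwise arbitrary.

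An *outcome* is a known binary function $A$ of $Z$. Our main example is $A=\mathbb I\{T\le M\}$. Its rate is $\mu=P(A=1)$, and its *risk* after $t$ turns is
$$m_t=P(A=1\mid H_t).$$

An *evaluator* has an unlimited supply of independent conversations. At each step it pays one unit to reveal the next turn of a conversation of its choice, new or already begun. It may randomize and use everything it has seen. It cannot branch or rewind a conversation. Its *budget* $B(P)$ is the expected total number of turns bought.

Fix $\varepsilon,\delta\in(0,1/100]$. An evaluator is *valid* if, under every law, it halts almost surely and returns $\hat\mu$ with $|\hat\mu-\mu|\le\varepsilon$ with probability at least $1-\delta$. The oracle budget is
$$\mathrm{OPT}(P)=\inf\{B(P):\text{the evaluator is valid}\}.$$
The evaluator in this infimum may be designed with full knowledge of $P$.

Our main efficiency result uses the following assumption. Validity never needs it.

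**Assumption 1 (Simple risk sets).** For each $1\le t<M$ we are given a class $\mathcal C_t$ of sets of histories, of VC dimension at most $d$, where $d\ge1$. For every $c\in(0,1)$, the set $\{m_t>c\}$ agrees $P$-almost surely with a member of $\mathcal C_t$.

Two cases are of particular interest.

- *Ordinal scores.* The risk is $m_t=\phi_t(\mathcal S_t(H_t))$, for given scores $\mathcal S_t$ and unknown nondecreasing links $\phi_t$. Then $d=1$.
- *Embeddings.* Until the event occurs, $m_t=\phi_t(\langle w_t,\Psi(H_t)\rangle)$ for a given embedding $\Psi$ in $\mathbb R^p$. Both $w_t$ and the nondecreasing link $\phi_t$ are unknown. Then we may take $d=p+1$.

The unknowns at different turns need not be related. If evaluators retain only some features of each turn, along with the verdict, all results apply with those features in place of the text.

Throughout, $c$ and $C$ are positive universal constants, and $\lesssim$ and $\asymp$ hide only such constants.

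## 2 Background

DAPRO continues each conversation at random and weights observed events by their inverse inclusion probabilities. We use a second classical way to remove censoring bias, multilevel Monte Carlo [3]. If $g_0=A$ and $g_I=0$, then any intermediate guesses $g_1,\dots,g_{I-1}$ satisfy
$$\mu=\sum_{i=0}^{I-1}\mathbb E[g_i-g_{i+1}].$$
Suppose the $i$th difference has second moment $q_i$ and costs $c_i$ turns to observe. Sampling it in proportion to $\sqrt{q_i/c_i}$ gives variance $\varepsilon^2$ at cost about $(\sum_i\sqrt{q_ic_i})^2/\varepsilon^2$.

Our guesses come from stopping early. An *early predictor* is a pair $(N,g)$, where $N\in\{0,\dots,M\}$ is a stopping time of the history and $g\in\{0,1\}$ is a function of $H_N$. The *complete run* is the predictor $(M,A)$. Define
$$\kappa(e)=\inf\{\mathbb EN:\ P(g\ne A)\le e\},\qquad J=\int_0^1\sqrt{\kappa(u^2)}\,du.\tag{1}$$
Thus $\kappa(e)$ is the average number of turns needed to predict the outcome with error $e$. The quantity $J$ has the form of Dudley's entropy integral, with turns in place of entropy. Always $J^2\le M$.

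For a class $\mathcal R$ of early predictors, define $\kappa_{\mathcal R}$ and $J_{\mathcal R}$ by restricting the infimum to $\mathcal R$. Let $\dim\mathcal R$ be the VC dimension of the family of all sets $\{g\ne A\}$ and $\{N>s\}$, over $(N,g)\in\mathcal R$ and $0\le s<M$.

Appendix A discusses further related work.

## 3 Proposed Method

CEP has two phases. The first learns early predictors at geometrically spaced error levels. The second estimates their successive differences on fresh conversations.

### 3.1 Phase I: Learning the early predictors

The input is a number $D\ge1$ and classes $\mathcal R_1,\mathcal R_2,\dots$, each containing the complete run, with $\dim\mathcal R_i\le D(i+1)^2$.

By default, $\mathcal R_i$ consists of the complete run, the two constant predictors with $N=0$, and all *checkpoint rules*. Such a rule looks at the history only at the turns
$$\lceil M4^{-i}\rceil,\ \lceil 2M4^{-i}\rceil,\ \lceil 4M4^{-i}\rceil,\ \dots,\ M,$$
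with repetitions removed. At each checkpoint $s<M$ it uses two sets $U_s,V_s\in\mathcal C_s$. It stops and predicts $0$ if $H_s\notin U_s$, stops and predicts $1$ if $H_s\in U_s\cap V_s$, and otherwise continues. At turn $M$ it returns $A$. By Lemma 3, these classes allow $D=C_0d$ for a universal $C_0$.

Set
$$n=\Big\lceil\frac{\sqrt{\ell(D+\ell)}}{\varepsilon}\Big\rceil,\qquad e_i=2^i\,\frac{D+\ell}{n},\qquad I=\min\{i\ge0:e_i\ge1\}.$$
Let $C_1$ be a sufficiently large universal constant. If $I=0$, return the average outcome of $\lceil C_1\ell/\varepsilon^2\rceil$ complete conversations.

Otherwise, draw nine independent batches of $n$ complete conversations. Write $P_n$ for the empirical average over a batch. Let $(N_0,g_0)=(M,A)$ and $(N_I,g_I)=(0,0)$. For each $0<i<I$, construct $(N_i,g_i)$ as follows.

1. **Fit.** On each of the first seven batches, choose $(N,g)\in\mathcal R_i$ to minimize $P_nN$ subject to $P_n(g\ne A)\le e_i$, using a fixed tie-breaking rule. Call the minimum $\hat k$.
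2. **Cut.** If this rule has not stopped by turn $\lfloor\hat k/e_i\rfloor$, stop it there and predict $0$.
3. **Vote.** Run the seven cut rules together until five have stopped, breaking ties by index. Predict the majority answer of those five.

Let $Y_i=g_i-g_{i+1}$ and $\bar N_i=\max(N_i,N_{i+1})$ for $0\le i<I$. Compute
$$\hat q_i=P_n(Y_i\ne0)+e_i\quad\text{on batch 8},\qquad \hat c_i=P_n\bar N_i+M/n\quad\text{on batch 9}.$$

### 3.2 Phase II: Multilevel acquisition

Let $\hat J=\sum_{i<I}\sqrt{\hat q_i\hat c_i}$. For each $0\le i<I$, start
$$n_i=\Big\lceil C_1\,\frac{\ell\hat J}{\varepsilon^2}\sqrt{\hat q_i/\hat c_i}\Big\rceil$$
fresh conversations, run each for $\bar N_i$ turns, and average $Y_i$ over them. The estimate $\hat\mu$ is the sum of these $I$ averages.

### 3.3 Theoretical guarantees

We first identify the benchmark. Theorems 1–3 are proved in Appendix B.

**Theorem 1 (Oracle budget).** *Let $A=\mathbb I\{T\le M\}$. For every law $P$ with $\mu\le0.9$,*
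$$\mathrm{OPT}(P)\asymp\Big(\frac{J^2}{\varepsilon^2}+\frac M\varepsilon\Big)\log\frac1\delta .$$

The first term is the cost of resolving uncertainty about the outcome. The second is the cost of remaining valid under other laws. Our main theorem shows how little is lost when $P$ is unknown.

**Theorem 2 (End-to-end budget).** *For every law and outcome, CEP is valid and unbiased, and has variance at most $\varepsilon^2$. With the default classes, Phase I uses $O(\sqrt{\ell(d+\ell)}/\varepsilon)$ conversations. Under Assumption 1, the budget of both phases together satisfies*
$$B(P)\lesssim\frac{\ell J^2}{\varepsilon^2}+\frac{M\sqrt{\ell(d+\ell)}}{\varepsilon}.$$
*If also $A=\mathbb I\{T\le M\}$ and $\mu\le0.9$, then*
$$B(P)\lesssim \mathrm{OPT}(P)+\frac{M\sqrt{d\ell}}{\varepsilon}.$$
*In that case, $B(P)\lesssim\mathrm{OPT}(P)$ whenever $d\le\ell$, and in particular for ordinal scores.*

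We note three features of this result.

- **An unrestricted competitor.** The oracle is not limited to checkpoint rules, the classes $\mathcal C_t$, or independent stopping decisions.
- **No accumulation over turns.** The embedding model has about $Mp$ weights and $M$ unknown links. At constant confidence, Phase I uses only $O(\sqrt p/\varepsilon)$ conversations.
- **A guarantee without Assumption 1.** CEP can instead use one fixed class $\mathcal R$, containing the complete run, with $\dim\mathcal R\le d$. The first budget bound then holds for every law, with $J_{\mathcal R}$ in place of $J$ (Appendix B.3).

The additive term cannot be reduced in general.

**Theorem 3 (The price of learning).** *Let $A=\mathbb I\{T\le M\}$. For all $M$ and $d$, there are classes $\mathcal C_t$ of VC dimension at most $d$ with the following property. For every valid evaluator, there is a law satisfying Assumption 1, with $\mu\le1/2$ and $J\le1$, on which*
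$$B(P)\gtrsim M\min\Big\{\frac{\sqrt{d\ell}}{\varepsilon},\ \frac{\ell}{\varepsilon^2}\Big\}.$$

Finally, we turn to LPBs. Let $\mathcal F$ be a class of functions from prompts to $[0,M]$, and write $A_f=\mathbb I\{T<f(X)\}$. Let $\mathcal G$ be a class of prompt groups that contains the whole prompt space. We require that, for all $f,f'\in\mathcal F$, some $G\in\mathcal G$ has $f\ge f'$ on $G$ and $f\le f'$ off $G$. Let $d'\ge1$ bound the VC dimensions of $\mathcal G$ and of the sets $\{(x,t):t<f(x)\}$. For a target miscoverage $\alpha\in(0,1)$, define the calibration error
$$\Gamma(f)=\sup_{G\in\mathcal G}\big|\mathbb E[\mathbb I\{X\in G\}(A_f-\alpha)]\big|.$$

**Theorem 4 (End-to-end LPBs).** *The procedure in Appendix C returns $\hat L\in\mathcal F\cup\{0\}$ such that (a) and (b) hold.*

*(a) Under every law, with probability at least $1-\delta$,*
$$P\big(T_{\rm test}\ge\hat L(X_{\rm test})\mid\hat L\big)\ge1-\alpha-\varepsilon .$$

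*(b) Suppose some $f^*\in\mathcal F$ has $\Gamma(f^*)\le\varepsilon/10$, and Assumption 1 holds for $A_{f^*}$. Let $J$ refer to that outcome. Then, with probability at least $1-\delta$, the returned bound satisfies*
$$\mathbb E_X\big|P(T<\hat L(X)\mid X)-P(T<f^*(X)\mid X)\big|\le4\varepsilon .\tag{2}$$
*Moreover,*
$$B(P)\lesssim\frac{(d'+\ell)(1+J^2)}{\varepsilon^2}+\frac M\varepsilon\Big(\sqrt{d(d'+\ell)}+d'\log\frac1\varepsilon+\ell\Big).$$

*(c) Conversely, any procedure that satisfies (a), and attains (2) with probability at least $1-\delta$ under such a law $P$, has $B(P)\ge c\ell J^2/\varepsilon^2-CM\ell/\varepsilon$.*

For a nested family $\{\hat f_\tau\}$, as calibrated in [1, 2], the empty and full groups suffice and $d'=1$. For a richer class containing a bound with conditional miscoverage $\alpha$ at every prompt, (2) controls the average error in prompt-conditional coverage. This addresses the prompt-specific calibration proposed as future work in [2].

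## 4 A worked example

We report no experiments, and instead compute the budget in a simple model.

Fix $\beta\in(0,1)$ and $M\ge2$. A conversation has a deciding turn $R\le M$, with $P(R>t)=(t+1)^{-\beta}$ for $0\le t<M$. That turn reveals a fair coin, and all other text is constant. On heads, the event occurs at turn $M$. On tails, it never occurs.

A predictor that gives up on undecided conversations at turn $s<M$ has error at least $\tfrac12(s+1)^{-\beta}$. Its expected length is at least $\sum_{t<s}(t+1)^{-\beta}$, and both bounds are attained together. Hence, for $e\le1/4$, $\kappa(e)$ is of order $\min(e^{-1/\beta},M)^{1-\beta}$. With constants depending on $\beta$,
$$J^2\asymp_\beta\begin{cases}1,&\beta>1/2,\\ \log^2M,&\beta=1/2,\\ M^{1-2\beta},&\beta<1/2.\end{cases}$$
CEP attains the oracle budget in all three regimes, up to a constant, without knowing $\beta$. It needs only a score that orders the states "tails", "undecided" and "heads" correctly at each turn.

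For comparison, consider inverse-probability weighting of observed events, which is the form of DAPRO's event-rate estimator. Suppose $k$ independent conversations are run under any policy, and let $\pi$ be the inclusion probability. The variance is
$$\frac{\mathbb E[A/\pi]-1/4}{k}\ge\frac{\mathbb E[A/\pi]}{2k},$$
and the budget is at least $kM\,\mathbb E[A\pi]$. By Cauchy–Schwarz, their product is at least $M/8$.

Take $\beta>1/2$, $M\asymp1/\varepsilon$ and constant $\delta$. To reach variance $\varepsilon^2$, this estimator needs order $\varepsilon^{-3}$ turns, even with a free and perfect risk model. CEP needs order $\varepsilon^{-2}$, learning included. The bound does not apply to the augmented estimator that [2] uses for upper predictive bounds, which draws on a separately trained probability model.

## 5 Discussion and impact statement

For event rates at most $0.9$, the oracle cost of multi-turn evaluation is determined, up to constants, by the horizon and by how early the outcome can be predicted. Under Assumption 1, learning to predict early enough takes a number of conversations that is independent of the horizon and grows as $\sqrt d$.

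The results have several limits. The constants are not optimized, and we give no efficient algorithm for the fitting step. We fix the accuracy and bound the expected budget, whereas [2] fixes the expected budget. Branching could save more turns and lies outside our lower bounds. For LPBs, we do not prove that the factor $d'$ or the lower-order terms are optimal.

The guarantees concern a fixed prompt distribution, attacker, target and judge. They should not be read as protection against new attacks. Early predictors of a jailbreak could also help an attacker abandon unpromising attempts.

## References

1. H. Davidov et al. Calibrated predictive lower bounds on time-to-unsafe-sampling in LLMs. 2026.
2. S. Feldman and Y. Romano. Spend where it counts: Dynamic budget allocation for multi-turn LLM evaluation. arXiv:2605.06605, 2026.
3. M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
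4. E. Candès, L. Lei and Z. Ren. Conformalized survival analysis. *JRSS B*, 2023.
5. R. Maor Lotan, S. Feldman and Y. Romano. How efficient is your agent? Online predictive bounds under budget constraints. arXiv:2611.11279, 2026.
6. C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
7. A.-L. Haji-Ali, J. Spence and A. Teckentrup. Adaptive multilevel Monte Carlo for probabilities. arXiv:2107.09148, 2021.
8. J. Creutzig, S. Dereich, T. Müller-Gronbach and K. Ritter. Infinite-dimensional quadrature and approximation of distributions. *Foundations of Computational Mathematics*, 2009.
9. T. Zrnic and E. Candès. Active statistical inference. *ICML*, 2024.
10. V. Ma and E. Candès. Optimized labeling resource allocation for prediction-assisted inference via OPAL. arXiv:2606.03211, 2026.
11. C. Oates, M. Girolami and N. Chopin. Control functionals for Monte Carlo integration. *JRSS B*, 2017.
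12. W. Zhang and M. van der Laan. Longitudinal adaptive experimental design for learning multiple target estimands with semiparametric efficient inference. arXiv:2607.29421, 2026.
13. J. Li and D. Simchi-Levi. Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190, 2026.
14. M. Ma and C. Tzamos. Buying information for stochastic optimization. *ICML*, 2023.
15. I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen and N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? arXiv:2403.08831, 2024.
16. E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
17. I. Gibbs, J. Cherian and E. Candès. Conformal prediction with conditional guarantees. *JRSS B*, 2025.
18. Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.
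19. S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
20. T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Annals of Probability*, 2005.

## Appendix A Additional related work

The closest work is [2], which builds on [1] and on conformalized survival analysis [4]. A later paper adapts predictive bounds and allocations online [5]. Our question is how the total cost, with learning included, compares with that of every valid evaluator.

Multilevel and randomized truncation estimators [3, 6] usually start from a given hierarchy of approximations. For probabilities, [7] refines each sample adaptively. Worst-case lower bounds for such methods over function classes appear in [8]. Here the hierarchy is learned, and the lower bound in Theorem 1 holds separately for each law.

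Active inference allocates one labeling decision per item [9, 10]. With one decision, the square root in Theorem 2 reflects a familiar effect of learned control variates [11]: a prediction error $d/n$, averaged over $n$ fresh samples, contributes variance $d/n^2$. The work here is to keep this price unchanged over $M$ history-dependent decisions. Efficient longitudinal and sequential designs are studied in [12, 13], with asymptotic variance as the criterion.

Our proofs borrow several ideas.

- The randomized stopping rule in Lemma 4 is, in essence, the coin-tossing rule of Ma and Tzamos for supermartingale stopping [14].
- Lemma 1 adapts the majority-of-three analysis of [15] to nonzero empirical error and second moments.
- Reducing an adaptive design to its expected sampling counts is standard in bandit lower bounds [16], and is related to the average propensity of [13].
- The criterion $\Gamma$ is a group-conditional coverage error, as in [17]. Choosing the groups from pairs of candidates follows Yatracos [18].

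## Appendix B Theory

### B.1 Standard tools

We use Chernoff's bounds and Sauer's lemma. We also use that a fixed Boolean combination of boundedly many classes of VC dimension at most $D$ has VC dimension $O(D)$. The sample space is countable, so no measurability issues arise.

**(F1) Relative deviations** [19, Theorem 5.1]. Let $\mathcal E$ have VC dimension at most $D$, where $D\ge1$. Given $k$ i.i.d. samples, with probability at least $1-\exp(-x)$, all $E\in\mathcal E$ and $\eta\in(0,1]$ satisfy
$$|P_k(E)-P(E)|\le\eta P(E)+C\,\frac{D\log(3+k/D)+x}{\eta k}.$$

**(F2) Uniform Bernstein inequality.** Let $(X_j,W_j)$ be independent, with $|W_j|\le w$ and $\sum_j\mathbb EW_j^2\le v$. Let $\mathcal G$ have VC dimension at most $d'$. For $x\ge1$, with probability at least $1-\exp(-x)$, every sum $\sum_jW_j\mathbb I\{X_j\in G\}$, $G\in\mathcal G$, is within
$$C\big(\sqrt{v(d'+x)}+wx\big)$$
of its mean. This combines symmetrization and Dudley's bound for VC classes with Talagrand's inequality [20]. For one group, it is Bernstein's inequality.

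**(F3) Change of measure** (cf. [16, Lemma 1]). Run an evaluator in two environments. Suppose an event determined by its output has probability at least $1-2\delta$ in the first and at most $2\delta$ in the second. Sum, over its purchases, the Kullback–Leibler divergences between the two conditional laws of the revealed turn. The expectation of this sum in the first environment is at least
$$\mathrm{kl}(1-2\delta,2\delta)\ge\ell/2,$$
where $\mathrm{kl}$ is the Bernoulli divergence. To see this, apply the chain rule and data processing to the first $k$ purchases, and let $k\to\infty$.

Finally, $\kappa$ is nonincreasing. Integrating (1) over the intervals $[\sqrt{x_i/2},\sqrt{x_i}]$ shows that any sequence $x_i=2^ix_0$ in $(0,1]$ satisfies
$$\sum_i\sqrt{x_i\kappa(x_i)}\le4J.\tag{3}$$
The same holds for $\kappa_{\mathcal R}$ and $J_{\mathcal R}$.

### B.2 Error and length of the learned predictors

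For use in Appendix C, we analyze a slightly more general version of CEP. It estimates $P(X\in G,A=1)$ for all $G$ in a class $\mathcal G$ of VC dimension at most $d'$. It replaces $\ell$ by $\Lambda=d'+\ell$ and $\bar N_i$ by $\max(N_i,N_{i+1},b)$, where $b=1$. In Phase II it averages $Y_i\mathbb I\{X\in G\}$. The version in Section 3 is the case of one full group, with $d'=b=0$.

In B.2–B.4, any $\varepsilon\in(0,1]$ is allowed. We record that
$$ne_0=D+\Lambda,\qquad e_0\ge\varepsilon/2,\qquad \Lambda e_0/\varepsilon^2\le n.\tag{4}$$
The norm $\|\cdot\|_2$ is taken over the Phase I data.

**Lemma 1 (Three independent sets).** *Let $\mathcal E$ have VC dimension at most $D'$, where $D'\ge1$. Let $E\in\mathcal E$ be chosen from $n$ i.i.d. samples, and let $E_1,E_2,E_3$ be independent copies of $E$. Put $a=\mathbb EP_n(E)$ and $\gamma=D'/n$. Then*
$$\|P(E_1\cap E_2\cap E_3)\|_2\lesssim a+\gamma .$$

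*Proof.* Fix a set $R$ with $P(R)>0$, and let $k$ be the number of samples in $R$. Given $k$, those samples are i.i.d. from $P(\cdot\mid R)$. Integrating (F1) with $\eta=1/2$ gives
$$\mathbb E\big[kP(E\mid R)-2nP_n(E\cap R)\ \big|\ k\big]\le CD'\log(3+k/D').$$
Also, $nP(E\cap R)\le2kP(E\mid R)+(nP(R)-2k)_+$. The last term has mean at most $4$, by Chebyshev's inequality. Jensen's inequality now gives
$$\mathbb EP(E\cap R)\le4a+C\gamma\log\big(3+P(R)/\gamma\big).\tag{5}$$

Let $p(z)=\Pr(z\in E)$. For $j\ge1$, put $R_j=\{2^{-j}<p\le2^{1-j}\}$ and $y_j=2^{-j}P(R_j)$. Since $y_j\le\mathbb EP(E\cap R_j)$, (5) gives
$$y_j\le4a+C\gamma j+C\gamma\log(3+y_j/\gamma).$$
The last term is at most $y_j/2+O(\gamma)$, so $y_j\lesssim a+j\gamma$.

For any $z,z'$, we have $\Pr(z,z'\in E)\le\sqrt{p(z)p(z')}$. Therefore
$$\mathbb E\big[P(E_1\cap E_2\cap E_3)^2\big]=\iint\Pr(z,z'\in E)^3\,dP(z)\,dP(z')\le\Big(\int p^{3/2}dP\Big)^2 .$$
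Finally, $\int p^{3/2}dP\lesssim\sum_j2^{-j/2}y_j\lesssim a+\gamma$. ∎

Given the first seven batches, let $\mathrm{err}_i=P(g_i\ne A)$ and let $t_i$ be the mean of $N_i$ on a fresh conversation. Define
$$\bar J=\sqrt{Me_0}+\sum_{0<i<I}\sqrt{e_i\,\kappa_{\mathcal R_i}(e_i/2)}.$$

**Lemma 2.** *Suppose $I\ge1$. Under every law, $\|\mathrm{err}_i\|_2\lesssim e_i$ for $0\le i\le I$, and*
$$\sum_{i=0}^I\sqrt{e_i\|t_i\|_2}\lesssim\bar J .$$

*Proof.* The levels $0$ and $I$ are immediate. Fix $0<i<I$. Put $\gamma_i=(i+1)^2e_0$, so that $\dim\mathcal R_i/n\le\gamma_i\lesssim e_i$.

*Error.* Let $(N,g)$ be a fitted rule and $h=\lfloor\hat k/e_i\rfloor$. The cut rule errs only on $E=\{g\ne A\}\cup\{N>h\}$. Markov's inequality gives $P_n(N>h)\le\hat k/(h+1)\le e_i$, so $P_n(E)\le2e_i$. The vote errs only if at least three cut rules err. Applying Lemma 1 to each of the 35 triples gives $\|\mathrm{err}_i\|_2\lesssim e_i$.

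*Empirical length.* Let $k_i=\mathbb E\hat k$. By Chernoff's bound, a fixed rule with error at most $e_i/2$ is infeasible with probability at most $\exp(-ne_i/6)\le\exp(-2^i/6)$. Hence
$$k_i\le\kappa_{\mathcal R_i}(e_i/2)+M\exp(-2^i/6),$$
and so $\sum_{0<i<I}\sqrt{e_ik_i}\lesssim\bar J$.

*True length.* Let $E^s$ be the set on which a cut rule runs beyond turn $s$, and let $a_s=\mathbb EP_n(E^s)$. Then $\sum_{s<M}a_s\le k_i$. The set $E^s$ is empty unless $\hat k\ge(s+1)e_i$, which has probability at most $k_i/((s+1)e_i)$.

If $N_i>s$, at least three cut rules run beyond turn $s$. Lemma 1 and the independence of the batches therefore give
$$\|t_i\|_2\lesssim\sum_{s=0}^{M-1}\min\Big\{a_s+\gamma_i,\ \Big(\frac{k_i}{(s+1)e_i}\Big)^{3/2}\Big\}\lesssim k_i+\min\Big\{M\gamma_i,\ \frac{k_i\gamma_i^{1/3}}{e_i}\Big\}.$$
The second step uses $\int_0^\infty\min\{\gamma,(y/s)^{3/2}\}\,ds=3y\gamma^{1/3}$.

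If $\gamma_i\le e_i^3$, this shows that $\|t_i\|_2\lesssim k_i$. Otherwise, $e_i\gamma_i\le\gamma_i^{4/3}\le(I^2e_0)^{4/3}$. Summed over the latter levels, the terms $\sqrt{e_iM\gamma_i}$ contribute at most
$$\sqrt M\,I^{7/3}e_0^{2/3}\lesssim\sqrt{Me_0},$$
because $e_0<2^{1-I}$. ∎

### B.3 Validity and budget for general classes

**Theorem 5 (General guarantee).** *Under every law, CEP's estimates are unbiased and have variance at most $\varepsilon^2$. With probability at least $1-\delta$, all are within $\varepsilon$ of their targets. The budget satisfies*
$$B(P)\lesssim\Lambda(b+\bar J^2)/\varepsilon^2+nM .$$

*Proof.* If $I=0$, accuracy follows from (F2), and the claims on bias and variance are immediate. The cost is $O(M\Lambda/\varepsilon^2)=O(nM)$ by (4). Assume now that $I\ge1$. Given the first seven batches, write $q_i=P(Y_i\ne0)$ and $c_i=\mathbb E\bar N_i$.

**Step 1: Validity.** Since $\sum_iY_i=A$, the estimates are unbiased given Phase I.

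The event $q_i>16\hat q_i$ requires both $q_i>16e_i$ and $P_n(Y_i\ne0)<q_i/2$. Its probability is thus at most
$$\exp(-nq_i/8)\,\mathbb I\{q_i>16e_i\}\le\exp(-2ne_i)\le\delta^{2^{i+1}}.$$
Hence $\zeta=\max_iq_i/\hat q_i$ is at most $16$ with probability at least $1-\delta/2$.

Also, $q_i/\hat q_i\le q_i/e_i$, and $x\exp(-xne_i/8)$ decreases for $x\ge16$. It follows that
$$\mathbb E\zeta\le16+16\sum_i\delta^{2^{i+1}}\le17 .$$

By the choice of $n_i$,
$$v:=\sum_i\frac{q_i}{n_i}\le\frac{\zeta\varepsilon^2}{C_1\Lambda}.$$
The variance of each estimate is at most $\mathbb Ev\le\varepsilon^2$.

Since $\hat J\ge\sqrt{Me_0}$ and $\hat q_i/\hat c_i\ge e_0/(2M)$, (4) gives $n_i\ge C_1\Lambda/(3\varepsilon)$. On $\{\zeta\le16\}$, apply (F2) to the Phase II terms $Y_i/n_i$, with $x=\log(2/\delta)$. For large $C_1$, all errors are at most $\varepsilon$ with conditional probability at least $1-\delta/2$.

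**Step 2: Budget.** Phase I costs at most $9nM$. Rounding the $n_i$ upward costs at most $IM\le nM$. The remaining expected cost is
$$C_1\Lambda\varepsilon^{-2}\,\mathbb E[\hat J\tilde J],\qquad\text{where }\tilde J=\sum_ic_i\sqrt{\hat q_i/\hat c_i}.$$

Condition on the first seven batches. Then $\hat q_i$ and $\hat c_i$ are independent, with means $q_i+e_i$ and $c_i+M/n$. If $c_i>0$, Chebyshev's inequality gives $\Pr(\hat c_i<c_i/2)\le4M/(nc_i)$. As $\hat c_i\ge M/n$, we obtain $\mathbb E[c_i^2/\hat c_i]\le6c_i$. This also holds if $c_i=0$.

Now remove the conditioning. The Minkowski and Cauchy–Schwarz inequalities give
$$\|\hat J\|_2+\|\tilde J\|_2\lesssim\sum_{i<I}\big(\|q_i+e_i\|_2\,\|c_i+M/n\|_2\big)^{1/2}.$$
We have $q_i\le\mathrm{err}_i+\mathrm{err}_{i+1}$ and $c_i\le t_i+t_{i+1}+b$. Also, $\sum_{i\le I}\sqrt{e_i}\lesssim1$ and $1/n\le e_0$. By Lemma 2, the last display is $O(b+\bar J)$. Thus $\mathbb E[\hat J\tilde J]\lesssim b+\bar J^2$. ∎

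If all $\mathcal R_i$ equal one class $\mathcal R$, then (3) gives $\bar J\lesssim J_{\mathcal R}+\sqrt{Me_0}$. Together with (4), this proves the guarantee without Assumption 1 stated after Theorem 2.

### B.4 Checkpoint rules suffice

**Lemma 3.** *For every outcome, the default classes satisfy $\dim\mathcal R_i\lesssim d(i+1)^2$.*

*Proof.* A checkpoint rule uses at most $4i$ sets. By Sauer's lemma, on $k\ge d$ conversations the class has at most $(3k/d)^{4id}+3$ distinct behaviors $(N,g)$. Each behavior gives one error set and at most $2i+2$ sets of the form $\{N>s\}$. If the conversations are shattered, then
$$k/d\lesssim(i+1)\log(3k/d)\lesssim(i+1)\sqrt{k/d},$$
which proves the claim. ∎

The next lemma is the only place where Assumption 1 is used.

**Lemma 4 (Thresholding the current risk).** *Suppose Assumption 1 holds. Let $(N,g)$ be any early predictor with error at most $e$, where $e>0$. Then the default class $\mathcal R_i$ contains a rule with error at most $6e$ and expected length at most $7\,\mathbb EN+M4^{-i}$.*

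*Proof.* If $N=0$, the predictor is constant and belongs to $\mathcal R_i$. Otherwise $N\ge1$. Let $s_0<\dots<s_K=M$ be the checkpoints, and note that $s_{k+1}\le2s_k$. Put
$$\lambda=e/\mathbb EN,\qquad a_k=\lambda(s_{k+1}-s_k),\qquad r_k=\min(m_{s_k},1-m_{s_k}).$$
The sequence $r_k$ is a nonnegative supermartingale, and $r_K=0$.

Let $\omega$ be the first $k$ with $s_k\ge N$. Then $s_\omega-s_0\le2N$. Since $g$ is known at turn $s_\omega$, we also have $\mathbb Er_\omega\le e$.

Draw independent uniform variables $\xi_k$ on $(0,1)$, and set $\theta_k=a_k/\xi_k$. Let $\sigma$ be the first $k<K$ with $r_k\le\theta_k$, or $K$ if there is none. Stop at $s_\sigma$ and predict $\mathbb I\{m_{s_\sigma}>1/2\}$. This rule has error $\mathbb Er_\sigma$.

Condition on the conversation and on $\sigma\ge k$, where $k<K$. The conditional mean of $r_k\mathbb I\{\sigma=k\}$ is $\min(r_k,a_k)$. The conditional mean of $a_k\mathbb I\{\sigma>k\}$ is at most $a_k\mathbb I\{a_k<r_k\}\le\min(r_k,a_k)$. Summing over $k$ yields
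$$\lambda\,\mathbb E[s_\sigma-s_0]\le\mathbb Er_\sigma .$$
The first conditional mean also gives
$$\mathbb E[r_\sigma\mathbb I\{\sigma<\omega\}]\le\mathbb E\sum_{k<\omega}a_k\le2\lambda\,\mathbb EN=2e .$$
By optional stopping,
$$\mathbb E[r_\sigma\mathbb I\{\sigma\ge\omega\}]\le\mathbb Er_{\max(\sigma,\omega)}\le\mathbb Er_\omega\le e .$$
Together, these give $\mathbb E[r_\sigma+\lambda(s_\sigma-s_0)]\le6e$.

This inequality therefore holds for a set of fixed values of $\xi$ with positive measure. The risk takes countably many values, so we may choose one for which no $1-\theta_k$ is a value of the risk.

If $\theta_k<1/2$, take $U_{s_k}=\{m_{s_k}>\theta_k\}$ and $V_{s_k}=\{m_{s_k}>1-\theta_k\}$. Otherwise, take both sets to be $\{m_{s_k}>1/2\}$. By Assumption 1, the rule agrees almost surely with a member of $\mathcal R_i$. Its error is at most $6e$, and its expected length is at most $s_0+6\,\mathbb EN\le M4^{-i}+7\,\mathbb EN$. ∎

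**Proposition 1.** *Suppose Assumption 1 holds for an outcome $A^*$, whose integral (1) is $J$. Run CEP with the default classes on an outcome $A$ with $P(A\ne A^*)=\rho$. Then*
$$B(P)\lesssim\frac{\Lambda(b+J^2+M\rho)}{\varepsilon^2}+\frac{M\sqrt{\Lambda(d+\Lambda)}}{\varepsilon}.$$

*Proof.* At levels with $e_i<4\rho$, use $\kappa_{\mathcal R_i}\le M$. These levels contribute $O(\sqrt{M\rho})$ to $\bar J$.

At the other levels, apply Lemma 4 to $A^*$ with $e=e_i/24$, and let the resulting rule return $A$ at turn $M$. Its error for $A$ is at most $e_i/4+\rho\le e_i/2$. Thus
$$\kappa_{\mathcal R_i}(e_i/2)\le7\kappa(e_i/24)+M4^{-i},$$
where $\kappa$ refers to $A^*$. Since $\sum_i\sqrt{e_iM4^{-i}}\lesssim\sqrt{Me_0}$, inequality (3) gives
$$\bar J\lesssim J+\sqrt{M\rho}+\sqrt{Me_0}.$$
Now apply Theorem 5 and (4), with $D=C_0d$. ∎

*Proof of Theorem 2.* Theorem 5 gives the claims on validity, bias and variance, and Phase I uses at most $9n$ conversations. Proposition 1 with $\rho=b=d'=0$ gives the first budget bound. The others follow from Theorem 1, which we prove next. ∎

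### B.5 The oracle budget

The following lemma shows that an inexpensive evaluator can exist only if good early predictors do.

**Lemma 5.** *Let $\varepsilon>0$, and let an evaluator have budget $B<\infty$ under $P$. Suppose an event determined by its output has probability at least $1-\delta$ under $P$. Suppose it has probability at most $\delta$ under every $Q$ with*
$$\tfrac12\le dQ/dP\le\tfrac32\quad\text{and}\quad Q(A=1)=\mu+3\varepsilon .$$
*Then $J^2\le24M\varepsilon+2304B\varepsilon^2/\ell$.*

*Proof.* **Step 1: Expected sampling rates.** For a history $h$ of length $t-1$ with $P(h)>0$, let $R(h)$ count the turns bought immediately after that history. Define $\nu_t(h)=\mathbb ER(h)/P(h)$, and write $\nu_t=\nu_t(H_{t-1})$.

The expected number of conversations reaching the extended history $hz$ is $P(z\mid h)\,\mathbb ER(h)$. Each is extended from there at most once. Hence $\nu_1\ge\dots\ge\nu_M$ along every conversation, and
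$$B=\mathbb E\sum_t\nu_t .$$

Put $\Delta_t=m_t-m_{t-1}$ and
$$x_0=\frac{\ell}{12\varepsilon},\qquad w_t=\max(\nu_t,x_0),\qquad V=\mathbb E\sum_t\frac{\Delta_t^2}{w_t}.$$

**Step 2: $V\le72\varepsilon^2/\ell$.** Suppose not. Then $\theta_t=3\varepsilon/(Vw_t)$ is predictable, nondecreasing in $t$, and at most $1/2$. With $\theta_0=0$, summation by parts gives
$$W_t:=1+\sum_{s\le t}\theta_s\Delta_s=1+\sum_{s\le t}(\theta_s-\theta_{s-1})(m_t-m_{s-1})\in[\tfrac12,\tfrac32].$$
This is a martingale with mean one, so $dQ=W_M\,dP$ defines a law. It satisfies
$$Q(A=1)-\mu=\mathbb E\sum_t\theta_t\Delta_t^2=3\varepsilon .$$

The one-step likelihood ratio is $W_t/W_{t-1}$, which has conditional mean one. Using $\log y\le y-1$,
$$\mathrm{KL}\big(P(\cdot\mid h)\,\|\,Q(\cdot\mid h)\big)\le\mathbb E\Big[\frac{W_{t-1}}{W_t}+\frac{W_t}{W_{t-1}}-2\ \Big|\ h\Big]\le4\,\mathbb E[\theta_t^2\Delta_t^2\mid h].$$
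The total expected divergence is thus at most
$$4\,\mathbb E\sum_t\nu_t\theta_t^2\Delta_t^2\le36\varepsilon^2/V<\ell/2,$$
contradicting (F3).

**Step 3: Extracting early predictors.** For $i\ge0$, let $x_i=2^ix_0$ and $N^{(i)}=\sum_t\mathbb I\{\nu_t\ge x_i\}$. This is a stopping time, because $\nu_t$ is predictable and nonincreasing. Predict $\mathbb I\{m_{N^{(i)}}>1/2\}$. Since $\min(m,1-m)\le2m(1-m)$, the error is at most
$$\bar e_i:=2\,\mathbb E(A-m_{N^{(i)}})^2=2\,\mathbb E\sum_t\Delta_t^2\,\mathbb I\{\nu_t<x_i\}.$$

The sequence $\bar e_i$ is nondecreasing, and $\bar e_0\le2x_0V\le12\varepsilon$. Summing geometric series inside the expectations gives
$$\sum_{i\ge0}x_i\,\mathbb EN^{(i)}\le2B,\qquad\sum_{i\ge0}\frac{\bar e_{i+1}}{x_i}\le8V .$$

We have $\kappa(e)\le\mathbb EN^{(i)}$ for $e\ge\bar e_i$, and $N^{(i)}=0$ once $x_i>\nu_1$. Splitting (1) at the points $\sqrt{\bar e_i}$ and applying Cauchy–Schwarz,
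$$J\le\sqrt{M\bar e_0}+\sum_{i\ge0}\sqrt{\bar e_{i+1}\,\mathbb EN^{(i)}}\le\sqrt{12M\varepsilon}+\sqrt{16BV}.$$
Square this and use Step 2. ∎

*Proof of Theorem 1.* For the upper bound, run CEP with $D=2$. Let $\mathcal R_i$ contain only the complete run and one predictor with error at most $e_i/2$ and expected length at most $2\kappa(e_i/2)$ under $P$. Such a predictor exists even if $\kappa(e_i/2)=0$, since $\mathbb EN<1$ forces $N=0$.

The sets defining $\dim\mathcal R_i$ form one chain together with one further set, so $\dim\mathcal R_i\le2$. Theorem 5, with (3) and (4), gives a valid evaluator with the required budget.

For the lower bound, fix a valid evaluator and consider the event $\{|\hat\mu-\mu|\le\varepsilon\}$, where $\mu$ is the rate under $P$. Let $\eta=3\varepsilon/(1-\mu)\le30\varepsilon$. Define $Q$ by drawing from $P$ and, if no event occurs, changing the last verdict to $1$ with probability $\eta$. Its event rate is $\mu+3\varepsilon$.

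The two laws differ only at turn $M$, where $Q(z\mid h)\ge(1-\eta)P(z\mid h)$. Each purchase of that turn contributes divergence at most $-\log(1-\eta)\le60\varepsilon$. By (F3), the expected number of such purchases is at least $\ell/(120\varepsilon)$. Therefore
$$B(P)\ge\frac{M\ell}{120\varepsilon}.\tag{6}$$
Lemma 5 applies to the same event and gives
$$\ell J^2/\varepsilon^2\le24M\ell/\varepsilon+2304B(P)\lesssim B(P).$$
Together with (6), this proves the lower bound. ∎

### B.6 Proof of Theorem 3

Let prompts be positive integers. Let $\mathcal C_t$ consist of the sets $\{X\in F\}$ with $|F|\le d$.

For $a\in\{0,1\}^K$, define a law $P_a$ as follows. The prompt is uniform on $\{1,\dots,K\}$, and all other text is constant. The only possibly nonzero verdict is the last, which equals $a_X$. The first turn determines the outcome, so $J\le1$. If $a$ has at most $d$ ones, Assumption 1 holds.

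If $d<576\ell$, apply (6) with $a=0$. If $d>\ell/\varepsilon^2$, replace $d$ by $\lfloor\ell/\varepsilon^2\rfloor$ in what follows. We may thus assume that $576\ell\le d\le\ell/\varepsilon^2$. Set
$$K=\Big\lceil\frac{2\sqrt{d\ell}}{\varepsilon}\Big\rceil\le\frac{3\sqrt{d\ell}}{\varepsilon},\qquad p=\frac d{2K},\qquad q=p+4\varepsilon .$$
Then $4\varepsilon\le p\le1/4$ and $q\le2p$.

Consider two environments, in which the coordinates of $a$ are i.i.d. Bernoulli with parameters $p$ and $q$, respectively. The event rate is their average $\bar a$. Chernoff's bounds give
$$\Pr\nolimits_p(\bar a\ge p+\varepsilon)\le\exp\Big(-\frac{K\varepsilon^2}{3p}\Big)\le\delta,\qquad \Pr\nolimits_q(\bar a\le q-\varepsilon)\le\exp\Big(-\frac{K\varepsilon^2}{4p}\Big)\le\delta .$$
By validity, the event $\{\hat\mu<p+2\varepsilon\}$ has probability at least $1-2\delta$ in the first environment and at most $2\delta$ in the second.

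Let $R\le K$ be the number of distinct prompts whose last turn is bought. Only the first such purchase for each prompt has different conditional laws in the two environments. Its divergence is
$$\mathrm{kl}(p,q)\le\frac{(q-p)^2}{q(1-q)}\le\frac{32\varepsilon^2}{p}.$$
By (F3),
$$\mathbb E_pR\ge\frac{p\ell}{64\varepsilon^2}\ge\frac K{1152}.$$

In the first environment, $a$ has more than $d$ ones with probability at most $\exp(-d/6)\le1/2304$. Hence some fixed $a$ with at most $d$ ones has $\mathbb E_{P_a}R\ge K/2304$. For this law, $\mu\le d/K\le1/2$ and $B(P_a)\ge MK/2304$. ∎

## Appendix C Extension to lower predictive bounds

The outcome $A_{f^*}$ is unknown when acquisition begins. We approach it in stages, halving the calibration error each time.

**Procedure.** Let $K=\lceil\log_2(1/\varepsilon)\rceil$, and set
$$\varepsilon_k=2^{K-k}\varepsilon,\qquad\delta_k=2^{k-K-1}\delta/3,\qquad\ell_k=\log(1/\delta_k).$$
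Start from any $f_0\in\mathcal F$. At each stage $k=1,\dots,K$, use fresh conversations as follows.

1. Run the group version of CEP, with the default classes, on the outcome $A_{f_{k-1}}$. Use accuracy $\varepsilon_k/8$ and failure probability $\delta_k$.
2. Estimate every $P(X\in G)$ from $\lceil C(d'+\ell_k)/\varepsilon_k^2\rceil$ first turns.
3. Draw $\lceil C(d'\log(1/\varepsilon)+\ell_k)/\varepsilon_k\rceil$ complete conversations. For all $f$ and $G$, compute the empirical versions of
$$\rho_k(f)=P(A_f\ne A_{f_{k-1}})\quad\text{and}\quad\mathbb E[\mathbb I\{X\in G\}(A_f-A_{f_{k-1}})].$$

Together these steps estimate $\mathbb E[\mathbb I\{X\in G\}(A_f-\alpha)]$. Let $\hat\Gamma_k(f)$ be the supremum over $G$ of the absolute value of this estimate. Choose any $f_k\in\mathcal F$ with
$$\hat\rho_k(f_k)\le7\varepsilon_k\quad\text{and}\quad\hat\Gamma_k(f_k)\le\varepsilon_k/2 .$$
If none exists, stop and return $\hat L=0$. If all stages finish, return $\hat L=f_K$.

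*Proof of Theorem 4.* Condition on the past at stage $k$. By Theorem 5 and (F2), steps 1 and 2 each have uniform error at most $\varepsilon_k/8$, except with probability $\delta_k$.

For step 3, apply (F1) with $\eta=1/100$ to the sets $\{X\in G,A_f>A_{f_{k-1}}\}$ and $\{X\in G,A_f<A_{f_{k-1}}\}$. They have VC dimension $O(d')$. Except with probability $\delta_k\varepsilon$, both estimates in step 3 have error at most
$$(\rho_k(f)+2\varepsilon_k)/100\qquad\text{for all }f\text{ and }G.\tag{7}$$

Call the stage *good* if all three accuracy statements hold. All executed stages are good with probability at least $1-\delta$. Call stage $0$ good as well, noting that $\Gamma(f_0)\le1\le\varepsilon_0$.

**Coverage.** Under (7), $\hat\rho_k(f)\le7\varepsilon_k$ implies $\rho_k(f)\le8\varepsilon_k$. At a good stage, every such $f$ therefore satisfies
$$|\hat\Gamma_k(f)-\Gamma(f)|\le\varepsilon_k/4+\varepsilon_k/10 .\tag{8}$$
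Any $f_k$ chosen at a good stage thus has $\Gamma(f_k)\le\varepsilon_k$. Since $\mathcal G$ contains the whole space, and the zero bound always covers, (a) follows.

**Accuracy.** Given $f$, choose $G$ with $f\ge f^*$ on $G$ and $f\le f^*$ off $G$. Then
$$P(A_f\ne A_{f^*})=\mathbb E\big[(2\,\mathbb I\{X\in G\}-1)(A_f-A_{f^*})\big]\le3\Gamma(f)+3\Gamma(f^*).\tag{9}$$

If stages $k-1$ and $k$ are good, then (9) gives $\rho_k(f^*)\le6.3\varepsilon_k$. By (7) and (8), $\hat\rho_k(f^*)\le7\varepsilon_k$ and $\hat\Gamma_k(f^*)\le0.45\varepsilon_k$. So a choice of $f_k$ exists.

When all stages are good, the procedure therefore finishes, and (9) gives $P(A_{\hat L}\ne A_{f^*})\le3.3\varepsilon$. Given $X$, the two miscoverage events are nested, so this probability equals the left side of (2).

**Budget.** We must also account for stages that are not good. Except with probability $\delta\varepsilon$, (7) holds at every executed stage. Suppose it does, that stage $k$ is reached, and that $j<k$ is the last good stage before it. Then
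$$\Gamma(f_{k-1})\le\Gamma(f_j)+\sum_{j<i<k}\rho_i(f_i)\le9\varepsilon_j .$$
The probability that stages $j+1,\dots,k-1$ are all executed and not good is at most $\delta^{k-1-j}$. Hence
$$\mathbb E\big[\Gamma(f_{k-1})\,\mathbb I\{\text{stage }k\text{ is reached}\}\big]\le\delta\varepsilon+9\sum_{j<k}\delta^{k-1-j}\varepsilon_j\lesssim\varepsilon_k .$$

Apply Proposition 1 conditionally on the past, with $A^*=A_{f^*}$, and bound its $\rho$ by (9). The expected cost of stage $k$ is then at most a constant times
$$\frac{(d'+\ell_k)(1+J^2)}{\varepsilon_k^2}+\frac M{\varepsilon_k}\Big(\sqrt{d(d'+\ell_k)}+d'\log\frac1\varepsilon+\ell_k\Big).$$
Since $\varepsilon_k=2^{K-k}\varepsilon$ and $\ell_k\lesssim\ell+K-k$, summing over $k$ proves (b).

**Lower bound.** Consider the event that the output satisfies $P(A_{\hat L}\ne A_{f^*})\le4\varepsilon$. It has probability at least $1-\delta$ under $P$. Let $Q$ satisfy $dQ/dP\le3/2$ and $Q(A_{f^*}=1)=P(A_{f^*}=1)+9\varepsilon$. On this event, the miscoverage under $Q$ is at least
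$$\alpha-\varepsilon/10+9\varepsilon-6\varepsilon>\alpha+\varepsilon .$$
By (a), the event has probability at most $\delta$ under $Q$. Lemma 5, applied to $A_{f^*}$ with $3\varepsilon$ in place of $\varepsilon$, proves (c). ∎
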